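# A Smoothness Threshold for Gaussian Priors in Fully Bayesian Estimation of a Normal Mean Under Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully Bayesian adjustment of León-Novelo and Savitsky models inclusion probabilities jointly with the response. We ask how rich this weight model can be before the adjustment loses to simple weighting. We take independent sampled units, a normal population with unknown mean, and a correctly specified lognormal weight model, with both variances known. The intercept and slope of the weight model are unknown $\alpha$-Hölder functions of $d$ covariates, whose density is bounded above and below. The sampling-weighted pseudo posterior contracts at rate $n^{-1/2}$ for every $\alpha$. If $\alpha<d/4$, no Gaussian prior on the two functions lets the fully Bayesian posterior for the mean contract uniformly faster than $n^{-4\alpha/(4\alpha+d)}$. This rate is attained when $\alpha\le1$. If $\alpha>d/4$, in any dimension, a covariate-dependent Gaussian prior gives an efficient posterior with asymptotically nominal coverage. A non-Gaussian hierarchical prior attains $n^{-1/2}(\log n)^{3/2}$ when the functions are merely bounded by a known constant.

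## 1 Introduction

An analyst of survey data usually receives one weight for each sampled unit and wants to learn about the model that generated the population. When the inclusion probabilities depend on the response, the design is informative and the analysis must correct for it. One correction weights the likelihood. Another, due to León-Novelo and Savitsky (2019), treats the inclusion probabilities as observations and gives them a lognormal regression model. Their simulations suggest that this fully Bayesian method has better coverage and is less affected by variable weights.

The analyst rarely knows how the weights depend on the covariates. A natural remedy is to replace the coefficients of the weight model by functions with spline or Gaussian process priors. The contraction theorem of León-Novelo and Savitsky then gives a rate governed by the size of the joint model, even if the population model has a single parameter. The weighted likelihood involves no weight model at all. Can the fully Bayesian rate for the population parameter also be freed from the size of the weight model?

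We answer this for a normal mean, with independent sampled units and known variances. For Gaussian priors, the answer changes when the smoothness $\alpha$ of the weight model crosses one quarter of the number $d$ of covariates. Above this threshold a suitable prior is strictly better than weighting. Below it, every Gaussian prior is worse than weighting by a power of the sample size, in the worst case over the model. For example, with a Lipschitz weight model and $d\ge5$, the best rate over all Gaussian priors is exactly $n^{-4/(4+d)}$.

### 1.1 Review of Related Results

Three lines of work bear on the question. The first concerns informative sampling. Savitsky and Toth (2016) and Han and Wellner (2021) study contraction of the pseudo posterior. Morikawa, Terada and Kim (2025) derive efficiency bounds when the law of the weights is unrestricted. Morikawa, Kim and Chang (2026) prove a Bernstein–von Mises theorem for a joint likelihood with a parametric weight model. For nonparametric weight models they use an orthogonalized estimating equation in place of the likelihood. We keep the likelihood.

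The second concerns limits of Bayesian methods. Robins and Ritov (1997) show that posteriors which ignore known selection probabilities can fail; see also Ritov et al. (2014). Their argument does not apply here, because the posterior uses the weights. Castillo (2012) exhibits semiparametric bias for particular Gaussian priors, and Ray and van der Vaart (2020) reduce such bias with data-dependent priors. Giordano, Ray and Schmidt-Hieber (2022) and Agapiou and Wang (2024) prove lower bounds for all Gaussian priors in function estimation, using linearity of the posterior mean. We borrow that idea. Our target, however, is a scalar that can be estimated at rate $n^{-1/2}$, and our posterior is nonlinear in the responses.

The third concerns quadratic functionals and variance estimation, where the threshold $d/4$ and the exponent $4\alpha/(4\alpha+d)$ are familiar (Bickel and Ritov, 1988; Robins et al., 2009; Shen et al., 2020; see also Aronow and Lopatto, 2026). There they limit every estimator. Here a weighted average escapes them. From Wang et al. (2008) and Shen et al. (2020) we take the use of bounded random perturbations with Gaussian moments, and from the latter the use of close pairs of observations.

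Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2 Fully Bayesian Estimator with a Nonparametric Weight Model

### 2.1 Normal Population Model

Let $x\in[0,1]^d$ be a covariate, $y$ the response, and $\pi$ a quantity proportional to the inclusion probability. In the population,

$$
y\mid x\sim\text{normal}(\theta,1),\qquad \log\pi\mid y,x\sim\text{normal}\big(\kappa(x)y+t(x),\sigma^2\big). \tag{1}
$$

This model belongs to the closed-form class in Theorem 1 of León-Novelo and Savitsky (2019). Linear $\kappa$ and $t$ give their model with an interaction between response and covariates.

A sampled unit has conditional density $\pi\,p(\pi\mid y,x)\,p(y\mid x)/E(\pi\mid x)$, where

$$
E(\pi\mid x)=\exp\{t(x)+\kappa(x)\theta+\kappa(x)^2/2+\sigma^2/2\}.
$$

Put $z=\log\pi-\sigma^2$. Completing the squares shows that sampled units satisfy

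$$
y_i=\theta+\kappa(x_i)+e_i,\qquad z_i=\kappa(x_i)y_i+t(x_i)+\sigma\zeta_i, \tag{2}
$$

where $e_i$ and $\zeta_i$ are standard normal, independent of each other and of $x_i$. The fully Bayesian posterior $\Pi(\cdot\mid\text{data})$ combines the likelihood (2), conditional on the covariates, with independent priors on $\theta$ and $(\kappa,t)$. From now on $x,y,z$ denote the arrays of sampled values.

### 2.2 Gaussian Priors

The likelihood involves $(\kappa,t)$ only through their $2n$ values at the sampled covariates. We call a prior *Gaussian* if this vector is Gaussian, with any mean and any covariance. We allow an added component that is flat on a linear subspace, as in penalized splines. The prior on $\theta$ may be any probability distribution. Both priors may depend on $n$ and $x$.

Given $(x,y)$, the log likelihood is quadratic in $\theta$, $z$ and the $2n$ function values jointly. Integrating out the function values therefore leaves the exponential of a quadratic in $(\theta,z)$. As a function of $\theta$, it is proportional to

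$$
\exp\{\theta(a_0+a^\top z)-I\theta^2/2\}, \tag{3}
$$

where $a_0$, $a$ and $I$ depend only on $(x,y)$. Thus the marginal posterior of $\theta$ is a function of $(x,y,a^\top z)$.

### 2.3 Piecewise Polynomial Priors

Partition $[0,1]^d$ into cubes of side $h$, called cells. Fix a degree $p\ge0$ and numbers $\omega_i\in(0,\sigma^{-2}]$. The Gaussian prior $\Pi_{h,p,\omega}$ gives $\theta$ a standard normal distribution and, independently in each cell, takes

- $\kappa$ flat on the polynomials of degree at most $p$;
- $t$ flat on the polynomials of degree at most $2p$, plus an independent $\text{normal}(0,\omega_i^{-1}-\sigma^2)$ term at each $x_i$.

We call the case $p=0$, $\omega_i\equiv\sigma^{-2}$ the *histogram prior*. By (3), the posterior of $\theta$ under $\Pi_{h,p,\omega}$ is normal. We write $\hat\theta_n$ for its mean and $s_n$ for its standard deviation.

### 2.4 Pseudo Posterior Alternative

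Let $w_i=1/\pi_i$ and $\tilde\theta_n=\sum w_iy_i/\sum w_i$. With a standard normal prior and weights scaled to sum to $n$, the pseudo posterior is normal with mean $n\tilde\theta_n/(n+1)$ and variance $1/(n+1)$.

Write $\bar w_i=1/E(\pi\mid x_i)$ and $\kappa_i=\kappa(x_i)$. Under (2), conditionally on $x_i$,

$$
\begin{aligned}
E\,w_i&=\bar w_i, & E\,w_i(y_i-\theta)&=0,\\
E\,w_i^2&=\bar w_i^2e^{\sigma^2+\kappa_i^2}, & E\,w_i^2(y_i-\theta)^2&=\bar w_i^2e^{\sigma^2+\kappa_i^2}(1+\kappa_i^2).
\end{aligned}
$$

Suppose the units are i.i.d. and $|\theta|,|\kappa|,|t|\le1$. Chebyshev's inequality, applied to the numerator and denominator of $\tilde\theta_n-\theta$, gives

$$
\Pr\big(|\tilde\theta_n-\theta|>s/\sqrt n\big)\le C_\sigma(s^{-2}+n^{-1}),\qquad s>0. \tag{4}
$$

So the pseudo posterior contracts at rate $n^{-1/2}$ without any smoothness. The asymptotic variance of $\sqrt n(\tilde\theta_n-\theta)$ is

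$$
E\{\bar w_1^2e^{\sigma^2+\kappa_1^2}(1+\kappa_1^2)\}\big/(E\bar w_1)^2\ \ge\ e^{\sigma^2}. \tag{5}
$$

## 3 Posterior Contraction

### 3.1 Set-up

Write $\lambda=(\theta,\kappa,t)$, with true value $\lambda_0$. For $\alpha>0$, let $\|\cdot\|_\alpha$ be the Hölder norm on $[0,1]^d$. It bounds the function, its derivatives up to order $\lceil\alpha\rceil-1$, and the Hölder seminorms of order $\alpha-\lceil\alpha\rceil+1$ of the highest of these. Put

$$
\Lambda_\alpha=\{\lambda:|\theta|\le1,\ \|\kappa\|_\alpha\le1,\ \|t\|_\alpha\le1\},\qquad r_n=n^{-4\alpha/(4\alpha+d)}.
$$

Define $\Lambda_0$ in the same way with the supremum norm on measurable functions. The posterior *contracts at rate $\epsilon_n$ over $\Lambda$* if, for every $L_n\to\infty$,

$$
\sup_{\lambda_0\in\Lambda}E_{\lambda_0}\Pi\big(|\theta-\theta_0|\ge L_n\epsilon_n\mid\text{data}\big)\to0 .
$$

### 3.2 Main Results

We use two conditions.

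**(A1)** (Correct likelihood) The $n$ sampled units are i.i.d. and follow (2), with $\sigma>0$ known.

**(A2)** (Covariate density) The sampled covariates have a density $f$ on $[0,1]^d$ with $B^{-1}\le f\le B$.

Condition (A1) makes the fully Bayesian likelihood exact, so no failure can be attributed to misspecification or dependence. Condition (A2) does not require $f$ to be known or smooth. Any such $f$ arises from a population covariate density proportional to $f(x)/E(\pi\mid x)$.

**Theorem 1.** *Suppose (A1) and (A2) hold and $0<\alpha<d/4$. For each $\varepsilon>0$ there are $c>0$ and $n_0$, depending only on $(\varepsilon,\alpha,d,\sigma,B)$, such that the following hold for all $n\ge n_0$ and every Gaussian prior.*

*(a) For some $\lambda_0\in\Lambda_\alpha$,*

$$
E_{\lambda_0}\Pi\big(|\theta-\theta_0|\ge c\,r_n\mid\text{data}\big)\ge\tfrac12-\varepsilon .
$$

*(b) Any point estimate computed from the marginal posterior of $\theta$ has error at least $c\,r_n$ with probability at least $\frac12-\varepsilon$, for some $\lambda_0\in\Lambda_\alpha$.*

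*(c) Any interval computed from that posterior, with coverage at least $1-\gamma$ throughout $\Lambda_\alpha$, has length at least $c\,r_n$ with probability at least $1-2\gamma-\varepsilon$, for some $\lambda_0\in\Lambda_\alpha$.*

Here $r_n$ exceeds $n^{-1/2}$ by a power of $n$. The proof builds two families of populations with opposite means. They give the sampled responses the same law, and give the log weights nearly the same conditional mean. They differ in how the conditional variance of a log weight depends on the response. The weight $1/\pi$ registers this difference, but the linear statistic in (3) cannot.

The threshold $d/4$ is sharp in every dimension.

**Theorem 2.** *Suppose (A1) and (A2) hold. Let $p=\lfloor d/4\rfloor$ and $h^{-1}=\lceil(n/\log^2n)^{1/d}\rceil$. There is a choice of $\omega$, depending only on the covariates and on $(d,\sigma,B)$, with the following property. For every $\alpha>d/4$, under $\Pi_{h,p,\omega}$ and uniformly over $\Lambda_\alpha$,*

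$$
ns_n^2\to1+\sigma^2\ \text{ in probability},\qquad (\hat\theta_n-\theta_0)/s_n\Rightarrow\text{normal}(0,1).
$$

*For $d\le3$ the histogram prior suffices.*

Central credible intervals therefore have asymptotically nominal coverage. The variance $1+\sigma^2$ is strictly below (5). It equals the inverse information for $\theta$ when $\kappa$ and $t$ are unknown constants, so the nonparametric weight model costs nothing to first order.

Below the threshold, the exponent in Theorem 1 is exact when $\alpha\le1$. This covers every case when $d\le4$.

**Theorem 3.** *Suppose (A1) and (A2) hold and $0<\alpha\le\min(1,d/4)$. Use the histogram prior.*

*(a) If $h\asymp n^{-2/(4\alpha+d)}$, the posterior contracts at rate $r_n$ over $\Lambda_\alpha$.*

*(b) If $h=o(n^{-2/(4\alpha+d)})$ and $n^2h^d\to\infty$, then $s_n=O_P\{(n^2h^d)^{-1/2}\}$ and $(\hat\theta_n-\theta_0)/s_n\Rightarrow\text{normal}(0,1)$, uniformly over $\Lambda_\alpha$.*

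For $\alpha<d/4$ this optimal prior has far more cells than observations. A unit that is alone in its cell contributes nothing to the posterior of $\theta$, so most of the sample is discarded.

The last result shows that Theorem 1 cannot be extended to all priors. Following Kiefer and Wolfowitz (1956), it treats the unit-level coefficients as draws from an unknown distribution.

**Theorem 4.** *Suppose (A1) and (A2) hold. There are proper, independent priors on $\theta$ and $(\kappa,t)$, depending only on $(n,d,\sigma)$, under which the fully Bayesian posterior contracts at rate $n^{-1/2}(\log n)^{3/2}$ over $\Lambda_0$.*

## 4 Discussion

In model (1), the advantages that León-Novelo and Savitsky report for modeling the weights can be retained with Gaussian priors whenever $\alpha>d/4$. When $\alpha<d/4$, the comparison with the pseudo posterior reverses for every choice of prior mean and covariance. The likelihood is not the cause, since a non-Gaussian prior nearly restores the parametric rate.

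The results have limits. Theorem 1 does not cover hyperpriors on the variances or on the prior covariance, and León-Novelo and Savitsky use such hyperpriors in practice. Theorem 4 shows that some hierarchical priors escape the bound, but we do not know whether the usual ones do. We have not determined the best Gaussian rate when $1<\alpha\le d/4$. The numbers $\omega_i$ in Theorem 2 come from a fixed point argument, and we do not study their computation. Dependent designs are not treated.

## Supplementary Material

Section A proves Theorem 1. Section B gives two enabling lemmas, which Section C uses to prove Theorems 2 and 3. Section D proves Theorem 4.

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $u\circ v$ for the coordinatewise product, and $D_u$ for the diagonal matrix with diagonal $u$. Constants $c,C$ may change from line to line and never depend on $n$ or $\lambda_0$.

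## A Proof of Theorem 1

**Step 1: two families.** Let

$$
h=n^{-2/(4\alpha+d)},\qquad \tau=c_0h^\alpha,\qquad \rho=\tau^2/(1+\tau^2),
$$

where $c_0\in(0,1]$ is chosen last. The constants $C$ below do not depend on $c_0$. Note that $n^2h^d\tau^4=c_0^4$ and $\rho\ge c_0^2r_n/2$. Fix an integer $K>(4\alpha+d)/(4\alpha)$, so that $n\tau^{2K}\to0$.

Take a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)^2\equiv1$. Let $\xi_j$ be i.i.d., finitely supported, and have the first $K$ moments of a standard normal variable. Gauss–Hermite quadrature provides such a law. Define

$$
\mu(\cdot)=\tau\sum_j\xi_j\,\phi(\cdot/h-j).
$$

At most $2^d$ terms are nonzero at any point, so $\sup|\mu|\le C\tau$ and $\|\mu\|_\alpha\le Cc_0$. At each point, $\mu$ has the first $K$ moments of $\text{normal}(0,\tau^2)$. For small $c_0$, both random parameters

$$
\lambda_\pm=(\pm\rho,\ \mu\mp\rho,\ \pm\mu)
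$$

lie in $\Lambda_\alpha$. With $\mu_i=\mu(x_i)$, model (2) becomes

$$
y_i=\mu_i+e_i,\qquad z_i=\mu_iy_i\pm v_i+\sigma\zeta_i,\qquad v_i=\mu_i-\rho y_i. \tag{6}
$$

The law of $(\xi,x,y)$ is the same for both signs.

**Step 2: small components.** Join units $i$ and $i'$ if $|x_i-x_{i'}|_\infty<2h$. Fix an integer $m_0>(4\alpha+d)/(d-4\alpha)$, and let $\mathcal E$ be the event that every connected component has at most $m_0$ units. If $\mathcal E$ fails, some unit has $m_0$ others within distance $2m_0h$. Hence

$$
\Pr(\mathcal E^c)\le n(Cnh^d)^{m_0}\to0 .
$$

The expected number of units that are not isolated is at most $Cn^2h^d$.

Different components involve disjoint sets of the $\xi_j$. They are therefore independent given $x$, and remain so given $(x,y)$. On $\mathcal E$, the matrix $\operatorname{Cov}(v\mid x,y)$ is block diagonal, with blocks of size at most $m_0$ and entries bounded by $C\tau^2$. Thus

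$$
\|\operatorname{Cov}(v\mid x,y)\|\le C\tau^2 . \tag{7}
$$

**Step 3: the conditional mean of $v$.** Fix $x\in\mathcal E$, and restrict the vectors $\mu$ and $y$ to one component. Let $\Phi$ be the standard normal law, let $\mathcal L=\exp(\mu^\top y-|\mu|^2/2)$, and let $E_\mu$ integrate over $\mu$ with $y$ fixed. The density of $y$ with respect to $\Phi$ is $E_\mu\mathcal L$. Since $E\mu=0$, Jensen's inequality gives $E_\mu\mathcal L\ge1/2$ for large $n$. Consequently, for a function $g(\mu,y)$,

$$
E\big[\{E(g\mid y)\}^2\big]\le2\int\{E_\mu(g\mathcal L)\}^2\,d\Phi(y). \tag{8}
$$

Take $g=\mu_i$ and let $\mu'$ be an independent copy of $\mu$. The integral equals

$$
E\big(\mu_i\mu_i'e^{\mu^\top\mu'}\big)=E\big\{\mu_i\mu_i'(e^{\mu^\top\mu'}-1)\big\}\le C\tau^4 .
$$

Also $\rho^2Ey_i^2\le\tau^4$. So $E[\{E(v_i\mid y)\}^2]\le C\tau^4$ for every unit.

For an isolated unit we need a better bound. Here $\mathcal L=\sum_j\mu^jH_j(y)/j!$, where the Hermite polynomials $H_j$ are orthogonal under $\Phi$ with squared norms $j!$. Moreover,

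$$
(\mu-\rho y)\mathcal L=(1-\rho)(\mu\mathcal L-\tau^2\partial_\mu\mathcal L).
$$

With $g=v_i$, the integral in (8) is therefore at most

$$
\sum_{j\ge1}\frac{(E\mu^{j+1}-j\tau^2E\mu^{j-1})^2}{j!}.
$$

The terms with $j<K$ vanish, by the recursion for normal moments. The others sum to at most $\sum_{j\ge K}(j+1)^2(C\tau)^{2j+2}/j!\le C\tau^{2K}$. Summing over all units gives

$$
E\big[|E(v\mid x,y)|^2;\mathcal E\big]\le C(n^2h^d\tau^4+n\tau^{2K})=Cc_0^4+o(1). \tag{9}
$$

**Step 4: conclusion.** By (3), the marginal posterior is a function of $T=(x,y,a^\top z)$ with $a=a(x,y)$. We may rescale so that $|a|\in\{0,1\}$. By (7) and (9),

$$
E[(a^\top v)^2;\mathcal E]\le Cc_0^4+o(1),
$$

uniformly in the function $a$.

Let $Q_\pm$ be the law of $T$ under $\lambda_\pm$, averaged over $\xi$. Given $(\xi,x,y)$ with $a\ne0$, the two laws of $a^\top z$ are normal with variance $\sigma^2$, and by (6) their means differ by $2a^\top v$. Their total variation distance is at most $|a^\top v|/\sigma$. Hence

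$$
\operatorname{TV}(Q_+,Q_-)\le Cc_0^2+o(1)\le\varepsilon
$$

for small $c_0$ and large $n$.

It follows that

$$
E_{Q_+}\Pi(\theta\le0\mid\text{data})+E_{Q_-}\Pi(\theta>0\mid\text{data})\ge1-\varepsilon .
$$

In each term, the event implies $|\theta-\theta_0|\ge\rho$. Some sign and some value of $\xi$ therefore give (a), with $c=c_0^2/2$. Applying the same argument to the sign of the point estimate gives (b). In (c), the interval contains both $\rho$ and $-\rho$ with $Q_+$-probability at least $1-2\gamma-\varepsilon$. ∎

## B Enabling Lemmas for Theorems 2 and 3

Condition on the covariates and fix a cell with $m\ge1$ units. In this section all vectors lie in $\mathbb R^m$. Let $V$ and $W$ be the spaces of values of polynomials of degree at most $p$ and $2p$ at these units. Then $\mathbf 1\in V\subset W$, and $v\circ v'\in W$ for $v,v'\in V$.

Let $P$ be the orthogonal projection onto $V$, let the columns of $X$ be an orthonormal basis of $W$, and put

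$$
\Omega=D_\omega,\qquad M=\Omega-\Omega X(X^\top\Omega X)^{-1}X^\top\Omega .
$$

The matrix $M$ vanishes on $W$ and equals $\Omega^{1/2}Q\Omega^{1/2}$ for an orthogonal projection $Q$. Its nonzero eigenvalues therefore lie in $[\min_i\omega_i,\sigma^{-2}]$. For $u\in\mathbb R^m$ define

$$
\begin{aligned}
G(u)&=PD_uMD_uP, & b(u)&=\{\mathrm{Id}+G(u)\}^{-1}\mathbf 1,\\
a(u)&=M\{u\circ b(u)\}, & \ell(u)&=\mathbf 1-b(u).
\end{aligned}
$$

Then $b,\ell\in V$, the function $a$ is odd, and

$$
a\perp W,\qquad \ell=Gb=P(u\circ a). \tag{10}
$$

All four functions are unchanged when an element $v$ of $V$ is added to $u$, because $MD_vP=0$. This is the reason for giving $t$ twice the degree of $\kappa$.

Integrating out $t$ leaves the cell log likelihood

$$
-\tfrac12|y-\theta\mathbf 1-\kappa|^2-\tfrac12(z-y\circ\kappa)^\top M(z-y\circ\kappa),\qquad\kappa\in V,
$$

up to a constant. Its maximizer in $\kappa$ is $\{\mathrm{Id}+G(y)\}^{-1}P(y-\theta\mathbf 1+D_yMz)$. Its Hessian in $\kappa$ does not involve $\theta$, so integrating over $\kappa$ is equivalent to maximizing. The integrated log likelihood thus has derivative $U_c-I_c(\theta-\theta_0)$ in $\theta$, where

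$$
U_c=\ell(y)^\top(y-\theta_0\mathbf 1)-a(y)^\top z,\qquad I_c=\mathbf 1^\top\ell(y). \tag{11}
$$

Write the true functions on the cell as $\kappa_0=\kappa_V+g$ and $t_0=t_W+g'$, with $\kappa_V\in V$, $t_W\in W$ and $|g|_\infty,|g'|_\infty\le\epsilon\le1$. We call the cell *balanced* if

$$
E\{e\circ a(e)\}\in V,\qquad e\sim\text{normal}(0,\mathrm{Id}).
$$

This property depends only on $\omega$ and the covariates. Every cell of the histogram prior is balanced, by permutation symmetry.

**Lemma 5.** *In a balanced cell, $U_c=N_c+R_c$ with*

$$
|ER_c|+ER_c^2\le Cm^5\epsilon^2 .
$$

*Given $(\mathrm{Id}-P)e$, the quantity $I_c$ is fixed and $N_c\sim\text{normal}(0,J_c)$, where $\sigma^2(\min_i\omega_i)I_c\le J_c\le I_c$.*

*Proof.* Put $u=g+e$. Since $y-u=\theta_0\mathbf 1+\kappa_V\in V$, we may evaluate $a$ and $\ell$ at $u$. Substitute (2) into (11). By (10), $\ell^\top\kappa_V=a^\top(y\circ\kappa_V)$ and $a^\top t_W=0$. This leaves

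$$
N_c=\ell^\top e-\sigma a^\top\zeta,\qquad R_c=\Psi(g+e),\qquad \Psi(u)=\ell(u)^\top g-a(u)^\top(u\circ g+g''),
$$

where $g''=g'+(\theta_0\mathbf 1+\kappa_V)\circ g$ is nonrandom and $|g''|_\infty\le4\epsilon$.

The vectors $a$ and $\ell$ are functions of $(\mathrm{Id}-P)e$, which is independent of $(Pe,\zeta)$. Since $\ell\in V$, the variable $N_c$ is conditionally centered normal with variance

$$
J_c=|\ell|^2+\sigma^2(u\circ b)^\top M^2(u\circ b).
$$

Also $I_c=(\ell+b)^\top\ell=|\ell|^2+(u\circ b)^\top M(u\circ b)$. The eigenvalue bounds for $M$ give the comparison of $J_c$ with $I_c$.

By (10), balance, and the oddness of $a$,

$$
E\Psi(e)=-g^\top(\mathrm{Id}-P)E\{e\circ a(e)\}-g''^\top Ea(e)=0 .
$$

We have $|b|,|\ell|\le\sqrt m$ and $|a|\le C\sqrt m\,|u|$. Differentiating the matrix inverse gives $\|\nabla b\|\le C\sqrt m\,|u|$ and $\|\nabla a\|\le C\sqrt m\,(1+|u|^2)$. Hence

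$$
|\Psi(u)|+|\nabla\Psi(u)|\le Cm\epsilon(1+|u|)^3 .
$$

Since $|g|\le\sqrt m\,\epsilon$, this gives $ER_c^2\le Cm^5\epsilon^2$. The mean value theorem gives $|ER_c|=|E\{\Psi(g+e)-\Psi(e)\}|\le Cm^3\epsilon^2$. ∎

For $p\ge1$, unequal leverages can destroy balance. The next lemma restores it by a small change of the prior. The idea is related to the leverage corrections used in regression with many covariates (Cattaneo, Jansson and Newey, 2018).

**Lemma 6.** *Suppose that*

$$
|w|_\infty^2\le L|w|^2/m\quad\text{for all }w\in W. \tag{12}
$$

*Consider vectors $\omega=\bar\omega\mathbf 1+\eta\in[\sigma^{-2}/2,\sigma^{-2}]^m$ with $\eta\perp V$. With constants depending only on $(L,\sigma)$:*

*(a) every such $\omega$ satisfies $E|I_c/m-\bar\omega/(1+\bar\omega)|\le C(m^{-1/2}+\epsilon^2)$;*

*(b) for all sufficiently large $m$, some such $\omega$ makes the cell balanced and has $\min_i\omega_i\ge\sigma^{-2}-Cm^{-1/2}$.*

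*Proof.* By (12), the rows of $X$ have squared norm at most $L/m$, and $\dim W\le L$. The entries of $P$ and of $\Omega-M$ are therefore $O(1/m)$.

Let $u=g+e$. For unit vectors $v,v'\in V$,

$$
v^\top G(u)v'=\sum_i\omega_iu_i^2v_iv_i'-(X^\top\Omega D_vu)^\top(X^\top\Omega X)^{-1}(X^\top\Omega D_{v'}u).
$$

The sum has mean $v^\top\Omega v'+O(\epsilon^2)$ and variance $O(1/m)$. The Gaussian vector $X^\top\Omega D_vu$ has dimension at most $L$, mean $O(\epsilon)$ and covariance $O(1/m)$. So $\|G(u)-P\Omega P\|$ has $L_2$ norm $O(m^{-1/2}+\epsilon^2)$.

Put $b_0=1/(1+\bar\omega)$. Since $P\Omega P\mathbf 1=\bar\omega\mathbf 1$,

$$
b-b_0\mathbf 1=-b_0(\mathrm{Id}+G)^{-1}(G-P\Omega P)\mathbf 1 .
$$

By (12), $\Delta=|b-b_0\mathbf 1|_\infty$ is at most $\sqrt L\,\|G-P\Omega P\|$. Part (a) follows because $|I_c/m-(1-b_0)|\le\Delta$.

For (b), take $u=e$, so that $\Delta$ has $L_2$ norm $O(m^{-1/2})$. The rows of $M$ have bounded absolute sums, so

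$$
|E\{e_ia_i(e)\}-b_0M_{ii}|\le\sum_j|M_{ij}|\,E(\Delta|e_ie_j|)\le Cm^{-1/2}.
$$

Also $M_{ii}=\omega_i+O(1/m)$, and $\mathrm{Id}-P$ is bounded in the maximum norm. Thus the vector

$$
\Gamma(\eta)=\eta-b_0^{-1}(\mathrm{Id}-P)E\{e\circ a(e)\}=(\mathrm{Id}-P)\big[\omega-b_0^{-1}E\{e\circ a(e)\}\big]
$$

lies in $V^\perp$ and satisfies $|\Gamma(\eta)|_\infty\le C_1m^{-1/2}$, for a constant $C_1(L,\sigma)$.

Take $\bar\omega=\sigma^{-2}-C_1m^{-1/2}$ and consider the compact convex set $\{\eta\perp V:|\eta|_\infty\le C_1m^{-1/2}\}$. For large $m$, every $\eta$ in this set gives an $\omega$ in the allowed range. The map $\Gamma$ is continuous, by dominated convergence, and sends the set into itself. Brouwer's theorem gives a fixed point, at which the cell is balanced. Taking the lexicographically smallest fixed point makes the choice measurable in the covariates. ∎

## C Proofs of Theorems 2 and 3

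Suppose all occupied cells are balanced. Let $I$, $J$ and $R$ be the sums of $I_c$, $J_c$ and $R_c$ over the cells. The cells are independent given $x$. By (11) and Lemma 5,

$$
s_n^2=\frac1{1+I},\qquad \frac{\hat\theta_n-\theta_0}{s_n}=\frac{\sqrt J\,Z+R-\theta_0}{\sqrt{1+I}}, \tag{13}
$$

where $Z$ is standard normal given $x$. If $J=0$, take $Z$ to be an auxiliary standard normal variable.

By Taylor's theorem we may take $\epsilon=Ch^\beta$, where $\beta=\min(\alpha,p+1)$. Let $m_c$ be the cell counts. A cell with $m_c=1$ has $M=0$ and contributes nothing. Lemma 5 gives

$$
E(|R|\mid x)\le C\big(Ah^{2\beta}+A^{1/2}h^\beta\big),\qquad A=\sum_{c:\,m_c\ge2}m_c^5 . \tag{14}
$$

**Proof of Theorem 2.** There are at most $n$ cells for large $n$, each with expected count of order $\log^2n$. Chernoff's bound and a union bound show that all $m_c\asymp\log^2n$, with probability tending to one.

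Rescale a cell to the unit cube. Given the counts, its covariates are i.i.d. with density at least $B^{-2}$. The expected Gram matrix of the monomials of degree at most $2p$, normalized by $m_c$, therefore has smallest eigenvalue bounded below. By Hoeffding's inequality applied to each entry, so does the empirical Gram matrix, except with probability $Ce^{-c\log^2n}$. With probability tending to one, (12) thus holds in every cell for a constant $L(d,B)$.

On this event choose $\omega$ by Lemma 6(b). Off it, set $\omega_i=\sigma^{-2}$. When $d\le3$ we have $p=0$, so $\omega_i\equiv\sigma^{-2}$ is already balanced and we use it instead.

In either case $\omega_i\to\sigma^{-2}$ uniformly. Lemma 6(a) gives $I/n\to1/(1+\sigma^2)$ in probability, and Lemma 5 gives $J/I\to1$. Finally, $A\le Cn\log^8n$ on the event above, and $\beta>d/4$. So (14) gives $R=o_P(\sqrt n)$. The theorem follows from (13), since every bound is uniform over $\Lambda_\alpha$. ∎

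**Proof of Theorem 3.** Here $\beta=\alpha$ and $J=I$. In both parts, $nh^d\le C$ and $\nu=n^2h^d\to\infty$. Each $m_c$ is binomial with mean of order $nh^d$, so $EA\le C\nu$.

Let $D$ be the number of cells with $m_c\ge2$. Then $ED\asymp\nu$. Deleting one unit changes $D$ by at most one, and does so for at most $2D$ units. The Efron–Stein inequality gives $\operatorname{Var}D\le2ED$. Hence $D\ge c\nu$ with probability tending to one.

In a cell with $m_c\ge2$, put $S=\sum_i(y_i-\bar y)^2$. Then (11) gives

$$
I_c=\frac{m_cS}{S+m_c\sigma^2}\ge\frac{2S}{S+2\sigma^2}.
$$

Given $x$, the variable $S$ is stochastically larger than $\chi^2_1$. The $D$ variables $\min(I_c,1)$ are thus conditionally independent with means bounded below. So $I\ge c\nu$ with probability tending to one.

By (13) and (14), $s_n=O_P(\nu^{-1/2})$ and

$$
(\hat\theta_n-\theta_0)/s_n=Z+O_P(\nu^{1/2}h^{2\alpha})+o_P(1),
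$$

uniformly over $\Lambda_\alpha$. In (a), $\nu^{-1/2}\asymp h^{2\alpha}\asymp r_n$. In (b), $\nu^{1/2}h^{2\alpha}\to0$. ∎

## D Proof of Theorem 4

For constants $(\kappa,t)\in[-1,1]^2$, let $q_{\theta,\kappa,t}$ be the density of one pair $(y,z)$ under (2). For a distribution $F$ on $[-1,1]^2$, put $q_{\theta,F}=\int q_{\theta,\kappa,t}\,dF$. The observed pairs are i.i.d. from $q_{\theta_0,F_0}$, where $F_0$ is the law of $(\kappa_0(x_1),t_0(x_1))$.

**Step 1: a finite set of mixing distributions.** We match moments, as in Ghosal and van der Vaart (2001). The density $q_{\theta,\kappa,t}$ is entire in $(\kappa,t)$. If both imaginary parts are at most $\sigma/2$ in modulus, then

$$
|q_{\theta,\kappa,t}(y,z)|\le Ce^{(1+|y|)^2/8}\,q_{\theta,\operatorname{Re}\kappa,\operatorname{Re}t}(y,z).
$$

The right side has bounded integral when $\theta$ and the real parts are bounded. Expand in Chebyshev polynomials,

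$$
q_{\theta,\kappa,t}=\sum_{j,l\ge0}c_{jl}(y,z;\theta)\,T_j(\kappa)T_l(t).
$$

Cauchy's formula on thin ellipses with foci $\pm1$ gives $\|c_{jl}\|_{L_1}\le Ce^{-c(j+l)}$, uniformly in $|\theta|\le1$.

It follows that $q_{\theta,F}$ is determined to within $Cn^{-2}$ in $L_1$ by the $O(\log^2n)$ moments $\int T_j(\kappa)T_l(t)\,dF$ with $j,l\le C\log n$, each rounded to a multiple of $n^{-2}$. Choose one $F$ for each attainable list of rounded moments. This gives a set $\mathcal F_n$ with $\log|\mathcal F_n|\le C\log^3n$.

**Step 2: the prior.** Take $\theta$ uniform on $[-1,1]$ and, independently, $F$ uniform on $\mathcal F_n$. Partition $[0,1]^d$ into at least $n^3$ equal cubes. Let $(\kappa,t)$ be constant on each cube, with values i.i.d. from $F$.

With probability at least $1-B/n$, no two units share a cube. On that event the posterior of $\theta$ equals its posterior $\Pi^*(\cdot\mid y,z)$ in the i.i.d. model $q_{\theta,F}$. It suffices to study $\Pi^*$.

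**Step 3: contraction.** Note that $\|q_{\theta,F}-q_{\theta',F}\|_{L_1}\le|\theta-\theta'|$. By Step 1, there is a set of $(\theta,F)$ with prior mass at least $e^{-H}$, where $H=C\log^3n$, on which $\|q_{\theta,F}-q_{\theta_0,F_0}\|_{L_1}\le Cn^{-2}$. Let $\bar Q$ be the law of the $n$ pairs averaged over the prior conditioned on this set. Then $\bar Q$ is within $C/n$ of the true law in total variation. Also $\bar Q\le e^HQ_\Pi$, where $Q_\Pi$ is the prior predictive law in the i.i.d. model.

Split the sample into $k=\lceil16H\rceil$ batches of size $\lfloor n/k\rfloor$, and let $\check\theta$ be a median of their weighted means. The bound (4) holds under every $q_{\theta,F}$. So each batch mean is within $\epsilon_n=C\sqrt{k/n}$ of $\theta$ with probability at least $3/4$, for large $n$. Hoeffding's inequality gives

$$
\Pr\nolimits_{\theta,F}\big(|\check\theta-\theta|>\epsilon_n\big)\le e^{-k/8}\le e^{-2H}. \tag{15}
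$$

Averaging (15) over the prior,

$$
E_{\bar Q}\Pi^*\big(|\theta-\check\theta|>\epsilon_n\mid y,z\big)\le e^HE_{Q_\Pi}\Pi^*\big(|\theta-\check\theta|>\epsilon_n\mid y,z\big)\le e^{-H}.
$$

Replace $\bar Q$ by the true law, and apply (15) at $(\theta_0,F_0)$. This gives

$$
E_{\lambda_0}\Pi\big(|\theta-\theta_0|>2\epsilon_n\mid\text{data}\big)\le2e^{-H}+C/n
$$

uniformly over $\Lambda_0$, with $\epsilon_n\asymp n^{-1/2}(\log n)^{3/2}$. ∎
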